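\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\setlist[enumerate]{label=\normalfont(\roman*),noitemsep,leftmargin=*}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\WB}{\tau_{\mathtt{WBATE}}}
\newcommand{\LB}{\tau_{\mathtt{LBATE}}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{Boundary Discontinuity Designs under Arbitrary Stationary Spatial Dependence:\\ Minimax Rates and Adaptive Inference}
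\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geographic discontinuity designs compare units on the two sides of a border, and their outcomes are usually spatially correlated. We determine what such designs can reveal when the sampling region is fixed and the outcome contains a stationary random field with completely unknown covariance. The answer depends on the shape of the border. The minimax rate for the average effect along the border is $1/\log n$ if the border contains a straight segment, and $n^{-1/4}$ if its curvature never vanishes. No border of finite length does better. We find the exact rates for pointwise and average effects at every order of flatness of the border and every degree of roughness of the field. Under strict stationarity, translated placebo borders yield confidence intervals that are valid with no mixing condition and have minimax length for all degrees of roughness at once, with no logarithmic loss. They also yield uniform confidence bands and inference on the largest effect.
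\end{abstract}

\section{Introduction}

This paper asks how much a boundary discontinuity (BD) design can tell us when nothing is known about the spatial correlation of the outcomes. In a BD design, the location $\bX_i\in\R^2$ of a unit determines its treatment. Units in a known region $\A_1$ are treated, units in $\A_0$ are not, and effects are learned along the border $\B$ between the two.

House prices near a school district border are the standard example \cite{Black,Rischard}. Prices depend on many unobserved features of a location, some of which vary across the whole city and others from one street to the next. Additional sales fill in the same city, so a larger sample does not supply distant, nearly independent observations. We therefore keep the region fixed and write the potential outcomes as
\begin{equation}\label{eq:model}
Y_i(t)=\mu_t(\bX_i)+G(\bX_i)+\varepsilon_i(t),\qquad t\in\{0,1\}.
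\end{equation}
Here $\mu_t$ has $\beta$ bounded derivatives, $\varepsilon_i(t)$ is idiosyncratic noise, and $G$ is a stationary random field with bounded variance and unknown covariance. The field need not be mixing, isotropic, Gaussian, or continuous.

Our estimands are those of Cattaneo, Titiunik and Yu \cite{CTY}. They are the \emph{boundary average treatment effect curve} (BATEC), its weighted average (WBATE), and its largest value (LBATE):
\[
\tau(\bx)=\mu_1(\bx)-\mu_0(\bx),\qquad
\WB=\int_\B\tau(\bx)w(\bx)\dif\bx,\qquad
\LB=\sup_{\bx\in\B}\tau(\bx).
\]
That paper develops estimation and inference for all three under random sampling. Its Section 8.5 leaves open the problem of pointwise and uniform inference under spatial dependence, and suggests pairing the estimators with robust covariance estimators when the dependence structure can be approximated.

We show that unrestricted dependence changes the attainable rates, and not only the standard errors. Under random sampling, straight and curved borders give the same rates. Table~\ref{tab} shows what happens under \eqref{eq:model}. Every entry is both an upper and a lower bound.

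\begin{table}[h]\centering
\begin{tabular}{lcc}\toprule
Geometry of the border & BATEC at such a point & WBATE\\\midrule
Straight segment & $1/\log n$ & $1/\log n$\\
Corner between two segments & $1/(\log n)^2$ & $1/\log n$\\
Flat point of order $k\ge4$ & $n^{-\beta/(4\beta+k+1)}$ & $n^{-(\beta+1)/(4\beta+k+1)}$\\
Ordinary inflection point & $n^{-\beta/(4\beta+4)}$ & $(\log n/n)^{1/4}$\\
Nonzero curvature & $n^{-\beta/(4\beta+3)}$ & $n^{-1/4}$\\\midrule
Any of these, random sampling & $n^{-\beta/(2\beta+2)}$ & $n^{-\beta/(2\beta+1)}$\\\bottomrule
\end{tabular}
\caption{Minimax rates over all stationary fields of bounded variance. The WBATE rate is set by the flattest part of the border.}\label{tab}
\end{table}

The reason is that a stationary field is a superposition of plane waves. A wave whose crests are parallel to a straight border has the same phase along the whole border, so averaging along the border does not remove it. The only protection is to spread the comparison over about $\log n$ length scales, because the field cannot place all of its variance at each of them. On a curved border, a wave of length $h$ stays in phase only along a stretch of length $\sqrt h$. Comparing two strips of width $h$ then leaves an error of order $\sqrt h$ from the field, whatever its covariance, and of order $(nh)^{-1/2}$ from sampling. The two balance at $n^{-1/4}$.

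There are three main results. First, for an arbitrary treated region, we identify the minimax risk within a universal constant factor: unknown stationary dependence is equivalent to an unknown confounder with an absolutely integrable Fourier transform. Second, we compute the minimax rates for the BATEC and WBATE over a scale of models indexed by a spectral moment $s\ge0$ of the field. The case $s=0$ is Table~\ref{tab}, and $s=\beta$ restores the rates of random sampling. Third, we solve the inference problem for strictly stationary fields. One confidence interval is valid for all of them and has minimax length for every $s$. A corresponding band is optimal up to a factor $\log n$ for Gaussian fields. We also show that no interval can adapt in this way if only the covariance is assumed stationary.

\subsection{Organization and Related Literature}

Section~\ref{sec:setup} gives the model and the estimators. For a review of BD designs see \cite{CTYreview}. Under random sampling, Chen and Gao \cite{ChenGao} obtain the minimax rate for integrals over submanifolds, which depends on the submanifold only through its codimension. Existing theory for dependent data restricts the dependence through mixing or an expanding region \cite{Conley,Kurisu}, independent clusters \cite{Shimizu,Noack}, a benchmark covariance model \cite{MW}, or a Gaussian process specification \cite{Rischard}. Recent work on spatial confounding in a fixed region \cite{DattaStein,Huang,Engh} relates the estimability of a regression slope to the relative roughness of regressor and error. We are not aware of earlier minimax results for BD designs under spatial dependence, or of an earlier role for curvature in them.

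Section~\ref{sec:general} treats arbitrary regions. The argument is the modulus-of-continuity duality of Donoho \cite{Donoho}, combined with a least favorable spectrum as in robust signal processing \cite{Kassam}. The representation of an $L^1$-type space as a union of reproducing kernel Hilbert spaces is known from the theory of Barron spaces \cite{EMaWu}.

Sections~\ref{sec:batec} and \ref{sec:wbate} give the rates for the BATEC and WBATE. The analytic tool is van der Corput's lemma \cite{Stein}. A similar contrast between polygons and curved regions is classical for Lebesgue constants \cite{Liflyand} and in discrepancy theory \cite{BeckChen}.

Section~\ref{sec:inference} constructs confidence intervals and bands. Placebo borders have been used as diagnostics and to calibrate tests \cite{Rischard,Kendall,Lehner}. Our random placement of the true border among its placebos adapts a device of Besag and Clifford \cite{Besag}. Our randomized bandwidth choice is in the spirit of stability-based selective inference \cite{Zrnic}. For deterministic smoothness classes, honest intervals cannot adapt \cite{Low,AK}, and it is stationarity that removes this obstruction here.

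Section~\ref{sec:ext} discusses extensions and limitations. The appendix contains all proofs.

\subsection{Notation}

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. Constants may depend on the design, the weight $w$, the kernel, and the parameters $\beta,L,s$ below, but not on the law of the data. We say that $Z_n=O_\P(a_n)$ uniformly over a class of laws if $\lim_{\lambda\to\infty}\limsup_n\sup\P[|Z_n|>\lambda a_n]=0$, where the supremum is over the class. The Fourier transform is $\widehat\phi(\xi)=\int\phi(\bx)e^{-i\xi^\top\bx}\dif\bx$, and $\|\cdot\|_p$ is the Lebesgue $L^p$ norm.

\section{Setup}\label{sec:setup}

The locations take values in a compact set $\X=\A_0\cup\A_1\subset\R^2$. We observe $\bX_i$ and
\[
Y_i=m_\mu(\bX_i)+G(\bX_i)+\varepsilon_i,\qquad m_\mu=\mu_0\one_{\A_0}+\mu_1\one_{\A_1},\qquad i=1,\dots,n.
\]
Fix an integer $\beta\ge1$ and a constant $L$ large enough that the uniform density satisfies (i) below.

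\begin{assumption}[DGP]\label{as:dgp}
Let $s\in[0,\beta]$.
\begin{enumerate}
\item The $\bX_i$ are i.i.d.\ with a density $f$ that is $L$-Lipschitz and satisfies $1/L\le f\le L$ on $\X$.
\item $\mu=(\mu_0,\mu_1)$ belongs to the class $\M$ of pairs of $C^\beta$ functions on $\R^2$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $L$.
\item $G$ is a measurable centered field on $\R^2$, independent of the locations, and
\[
\E[G(\bx)G(\by)]=\int e^{i\xi^\top(\bx-\by)}\dif F(\xi),\qquad \int(1+|\xi|)^{2s}\dif F(\xi)\le L^2 .
\]
\item Given $G$ and the locations, the $\varepsilon_i$ are independent and centered, with variances at most $L^2$.
\end{enumerate}
\end{assumption}

Let $\cP_s$ be the resulting class of laws. By Bochner's theorem, $\cP_0$ allows every continuous stationary covariance with variance at most $L^2$. A positive $s$ limits the roughness of the field but not the range of its correlation. For example, a Mat\'ern field has a finite spectral moment in (iii) for every $s$ below its smoothness parameter. The minimax risk for a parameter $\theta$ is
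\[
R_n(\theta,s)=\inf_{\widehat\theta}\sup_{\cP_s}\big(\E[(\widehat\theta-\theta)^2]\big)^{1/2}.
\]

We let $\B$ denote the border, or the compact part of it that is under study.

\begin{assumption}[Boundary and Weight]\label{as:bd}
$\B$ is a finite union of arcs that meet only at endpoints. Each arc has the form $\{(u,\gamma(u)):0\le u\le r\}$ in some orthonormal coordinates, where $0<r\le1$, $\gamma(0)=0$, and $\gamma$ is $C^\infty$ on $[0,2r]$. Moreover:
\begin{enumerate}
\item For $0\le u\le 2r$ and $|v|\le2r$, the point $(u,\gamma(u)+v)$ is interior to $\X$, and lies in $\A_1$ if and only if $v\ge0$.
\item Either $|\gamma''(u)|\asymp u^{k-2}$ on $(0,2r]$ for an integer $k\ge2$, or $\gamma''\equiv0$, in which case $k=\infty$.
\item The weight $w$ is Lipschitz on each arc, bounded away from zero, and integrates to one over $\B$.
\end{enumerate}
\end{assumption}

We call $k$ the \emph{order} of the arc. It is the order of contact with the tangent at the initial point, so $k=2$ means nonzero curvature and $k=3$ an ordinary inflection. Every piecewise analytic border without cusps, and in particular every polygon or spline, satisfies (i) and (ii) after subdivision. Near an arc we use the coordinates $u=x_1$ and $v=x_2-\gamma(x_1)$, which preserve area. We write the contribution of the arc to $\WB$ as $\int_0^r\tau(u,\gamma(u))w(u)\dif u$, absorbing the arc-length factor into $w$.

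Our estimators are weighted sums of the outcomes. Divide the plane into squares of side $\eta=\log n/\sqrt n$, and let $N_i$ be the number of observations in the square containing $\bX_i$. For a weight function $\phi$, set
\[
I_n(\phi)=\sum_{i=1}^n\frac{\eta^2}{N_i}\,\phi(\bX_i)Y_i .
\]
This estimates $\int\phi\,(m_\mu+G)$ and does not require knowledge of $f$.

Let $K$ be a smooth kernel supported in $(1,2)$, with $\int K=1$ and $\int v^jK(v)\dif v=0$ for $1\le j\le\beta$. Put $K_h(v)=K(v/h)/h$ and $\psi_h(v)=K_h(v)-K_h(-v)$. The basic weights are
\begin{equation}\label{eq:weight}
\phi_{p,h}(\bx)=p(u)\,\psi_h(v).
\end{equation}
They compare two strips of width $h$ that follow the border, and average the comparison along the border with weight $p$. For any weight $\phi$, the field contributes
\begin{equation}\label{eq:field}
\E\Big[\Big(\int\phi G\Big)^2\Big]=\int|\widehat\phi|^2\dif F\le L^2d_s(\phi)^2,
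\qquad d_s(\phi)=\sup_{\xi}\frac{|\widehat\phi(\xi)|}{(1+|\xi|)^s}.
\end{equation}

\section{Arbitrary Assignment Regions}\label{sec:general}

In this section $\A_1$ is any measurable set. For a real function $g(\bx)=\int e^{i\xi^\top\bx}\dif\nu(\xi)$, where $\nu$ is a complex measure, define
\[
\|g\|_{(s)}=\int(1+|\xi|)^s\dif|\nu|(\xi).
\]
Call $\mu\in\M$ \emph{masked} if there is a $g$ with $\|g\|_{(s)}\le L$ and $\int(m_\mu-g)^2f\le L^2/n$.

\begin{thm}[Minimax Risk: Arbitrary Regions]\label{thm:dual}
Suppose Assumption~\ref{as:dgp} holds with $f$ fixed and known. Let $\theta$ be a linear functional that is bounded on $\M$, and let $\omega_n=\sup\{\theta(\mu):\mu\text{ is masked}\}$. Then, for every $n$,
\[
\omega_n/7\le R_n(\theta,s)\le\sqrt3\,\omega_n .
\]
The lower bound uses only Gaussian fields and errors, and the upper bound is attained by a linear estimator.
\end{thm}

Thus a treatment effect is hard to detect exactly when the discontinuous function $m_\mu$ is close to a function whose Fourier transform has a small weighted $L^1$ norm. A first consequence is a limit on what any border of finite length can achieve.

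\begin{thm}[Lower Bound: Finite Perimeter]\label{thm:perimeter}
Suppose Assumption~\ref{as:dgp} holds and $\A_1$ has finite De Giorgi perimeter in $\R^2$. Even if $\mu_0$ and $\mu_1$ are known to be constant, the minimax risk for $\mu_1-\mu_0$ is at least of order $n^{-(2s+1)/(4s+4)}$.
\end{thm}

From now on $f$ is unknown.

\section{Boundary Average Treatment Effect Curve}\label{sec:batec}

Let $\bb$ be the initial point of an arc, which can be arranged by subdivision. Suppose that Assumption~\ref{as:bd}(i) extends to $|u|\le2r$. We call $\bb$ \emph{regular of order $k$} if the extended $\gamma$ is smooth. We call it a \emph{corner} if $\gamma(u)=c|u|$ with $c\neq0$, in which case $k=\infty$. For $(s,k)\ne(0,\infty)$, define
\[
r_n(s,k)=n^{-\beta/(2\beta+1+a)},\qquad a=\min\Big\{\frac\beta s,\ \frac{2\beta+k}{2s+1}\Big\}\ge1 .
\]

\begin{thm}[Minimax Rates: BATEC]\label{thm:batec}
Suppose Assumptions~\ref{as:dgp} and \ref{as:bd} hold, and let $\bb$ be a regular point or a corner.
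\begin{enumerate}
\item If $(s,k)\neq(0,\infty)$, then $R_n(\tau(\bb),s)\asymp r_n(s,k)$.
\item If $\bb$ is regular and $k=\infty$, then $R_n(\tau(\bb),0)\asymp1/\log n$.
\item If $\bb$ is a corner, then $R_n(\tau(\bb),0)\asymp1/(\log n)^2$.
\end{enumerate}
\end{thm}

In (i) the optimal window has length $\ell=r_n^{1/\beta}$ along the border and width $h=\ell^a$ across it. Curvature improves on the rate of a straight border exactly when $s<\beta/k$. In that range $h\ll\ell^k$, so the window must be thinner than the gap between the border and its tangent. In (iii) the optimal estimator is a difference in differences among the four sectors cut out by the lines through the two edges, averaged over $(\log n)^2$ pairs of bandwidths.

The effect is consistently estimable in all cases. This is so even though, for $s=0$, the regression functions $\mu_t+G$ given the field need not be continuous, so that the usual identification argument does not apply.

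\section{Weighted Boundary Average Treatment Effect}\label{sec:wbate}

For finite $k$, let $\bar\beta=\max\{\beta,sk\}$. Define
\[
q_n(s,k)=\begin{cases}
n^{-\frac{2s+1}{4s+4}} & \text{if } k<2s+3,\\[2pt]
(\log n/n)^{\frac{2s+1}{4s+4}} & \text{if } k=2s+3,\\[2pt]
n^{-\frac{2s+1}{4s+4+(k-2s-3)/(\bar\beta+1)}} & \text{if } 2s+3<k<\infty,\\[2pt]
n^{-\frac{s}{2s+1}} & \text{if } k=\infty,\ s>0,\\[2pt]
1/\log n & \text{if } k=\infty,\ s=0.
\end{cases}
\]

\begin{thm}[Minimax Rates: WBATE]\label{thm:wbate}
Suppose Assumptions~\ref{as:dgp} and \ref{as:bd} hold. Then, with the maximum taken over the orders of the arcs,
\[
R_n(\WB,s)\asymp n^{-\beta/(2\beta+1)}+\max_kq_n(s,k).
\]
\end{thm}

The first term is the rate under random sampling \cite{CTY,ChenGao}. On a straight border the field costs as much as a regression function with $s$ derivatives. On a curved border it costs as much as one with $s+\frac12$ derivatives. Curvature is therefore worth half a derivative, and Theorem~\ref{thm:perimeter} shows that no border of finite length gains more. Near a flat point, the optimal estimator narrows its strips as the curvature falls.

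\section{Uncertainty Quantification}\label{sec:inference}

An interval calibrated to $\cP_0$ is always valid, but is far too long when the field is smooth or absent. We now let the data determine both the bandwidths and the length. Let $\cP^{\mathrm{st}}_s\subset\cP_s$ be the subclass in which $G$ is strictly stationary, so that its law is invariant under translations. All the lower bounds above hold in this subclass, because they use Gaussian fields.

\subsection{Placebo Boundaries}\label{sec:placebo}

Let $\theta$ be either $\tau(\bb)$ or the contribution of one arc to $\WB$, and use the coordinates of that arc. Write $\phi^t(\bx)=\phi(x_1,x_2-t)$ and $t_n=(\log n)^{-2}$. For $t_n\le|t|\le r$, the statistic $I_n(\phi^t)$ estimates the effect at a translated border where there is none.

Fix a compact set $\X_0$ in the interior of $\X$ that contains the points in Assumption~\ref{as:bd}(i), including the extension to $|u|\le 2r$ when $\theta=\tau(\bb)$. Call $\phi$ \emph{admissible} if $|\phi|\le n^3$, its support has area at most $t_n$, and $\phi^t$ vanishes outside $\X_0$ for $|t|\le r$. An admissible $\phi$ \emph{has accuracy $\delta$} if:
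\begin{itemize}[noitemsep,leftmargin=3em]
\item[(A1)] for all $\mu\in\M$, $|\int\phi\,m_\mu-\theta|\le\delta$, and $|\int\phi^tm_\mu|\le\delta$ whenever $t_n\le|t|\le r$;
\item[(A2)] $\int\phi(x_1,x_2)^2\dif x_2\le\bar p(|x_1|)$ for a nonincreasing function $\bar p$ with $\int_0^\infty\bar p\le n\delta^2$.
\end{itemize}
Accuracy measures smoothing bias and sampling noise. It does not involve the field.

The proofs of Theorems~\ref{thm:batec} and \ref{thm:wbate} construct a weight for each $s$. Round its bandwidths to powers of two, which changes the bounds only by constants. Discard it if it is inadmissible or uses a bandwidth below $n^{-2}$; for fixed $s$ this does not happen when $n$ is large. The weights that remain form a finite set $\Phi_n$.

For each dyadic $\delta\in[1/n,1]$, consider the pairs $(\phi,s)\in\Phi_n\times[0,\beta]$ such that $\phi$ has accuracy $\delta$ and $d_s(\phi)\le\delta$. If there are none, drop this $\delta$. Otherwise let $\phi_\delta$ be the weight in a pair with the smallest $s$. Such a pair exists because $d_s(\phi)$ is lower semicontinuous in $s$. These candidates do not depend on the data or on the true $s$. The procedure has three steps.
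\begin{enumerate}[label=\textit{Step \arabic*.}]
\item Draw $U$ uniformly from $[0,r]$, independently of everything else. For each $\delta$, compute
\[
\widehat S_\delta^2=\frac1r\int_{-U}^{r-U}|I_n(\phi_\delta^t)|^2\,\one(|t|\ge t_n)\dif t,\qquad \widehat V_\delta=\delta+\widehat S_\delta .
\]
\item Draw $\hat\delta$ with probabilities $\widehat\pi_\delta\propto\delta^{1/2}/\widehat V_\delta$.
\item Report the interval $I_n(\phi_{\hat\delta})\pm A\,\widehat V_{\hat\delta}$.
\end{enumerate}
For $\WB$, add the intervals obtained on the separate arcs.

\begin{thm}[Confidence Intervals: BATEC and WBATE]\label{thm:ci}
Suppose Assumption~\ref{as:bd} holds. Let $\theta$ be $\WB$, or $\tau(\bb)$ at a regular point or corner. For each $\alpha\in(0,1)$ there is a constant $A$, not depending on $s$, such that the resulting interval $\widehat{\mathrm I}_\alpha$ has the following properties.
\begin{enumerate}
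\item $\liminf_n\inf_{\cP_0^{\mathrm{st}}}\P[\theta\in\widehat{\mathrm I}_\alpha]\ge1-\alpha$.
\item For every $s\in[0,\beta]$, its length is $O_\P(R_n(\theta,s))$ uniformly over $\cP^{\mathrm{st}}_s$.
\end{enumerate}
\end{thm}

The theorem needs only second moments and does not require ergodicity. The quantity $\widehat S_\delta$ need not estimate any variance consistently. Validity comes from the fact that, as far as the field is concerned, the true border occupies a uniformly random position among its translates.

The next result shows that the length cannot be improved and that strict stationarity cannot be dropped.

\begin{thm}[Limits of Inference]\label{thm:limits}
Let $\theta$ be as in Theorem~\ref{thm:ci} and let $\alpha<1/6$. There is a $c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item An interval with coverage $1-\alpha$ over the Gaussian laws in $\cP_s$ has, under one of them, length at least $cR_n(\theta,s)$ with probability at least $1-3\alpha$.
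\item An interval with coverage $1-\alpha$ over all of $\cP_0$ has length at least $cR_n(\theta,0)$ with probability at least $1-6\alpha$ under a law with $G\equiv0$ and i.i.d.\ Gaussian errors.
\end{enumerate}
\end{thm}

\subsection{Confidence Bands and the Largest Effect}

On each arc take at most $n+1$ points $u_l\in[0,r]$, including the endpoints, with spacing at most $1/n$. For dyadic $\delta\in[n^{-\beta/(2\beta+2)},1/\log n]$, put $\ell=\delta^{1/\beta}$ and $h=1/(n\ell\delta^2)$. Let $\phi_\delta$ be the vector of weights $K_\ell(u-u_l)\psi_h(v)$. Run Steps 1 and 2 with $|\cdot|$ the maximum norm and with $\widehat V_\delta=\delta\log n+\widehat S_\delta$. At $\bx\in\B$, let $\widehat{\mathrm I}_\alpha(\bx)$ be the estimate at the nearest grid point plus or minus $A\widehat V_{\hat\delta}$. As in \cite{CTY}, the suprema of the lower and upper edges of the band give an interval for $\LB$.

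\begin{thm}[Confidence Bands: BATEC and LBATE]\label{thm:band}
Suppose Assumption~\ref{as:bd} holds, and let $\bar k$ be the largest order of an arc. Consider the laws in $\cP_0^{\mathrm{st}}$ with $\E[e^{G(0)^2/4L^2}]\le2$ and $\E[e^{\varepsilon_i^2/4L^2}\mid G,\bX_1,\dots,\bX_n]\le2$. For each $\alpha$ there is a constant $A$, not depending on $s$, such that:
\begin{enumerate}
\item Uniformly over these laws, $\P[\tau(\bx)\in\widehat{\mathrm I}_\alpha(\bx)\text{ for all }\bx\in\B]\ge1-\alpha+o(1)$. The interval for $\LB$ has at least the same coverage.
\item For every $s$ with $(s,\bar k)\ne(0,\infty)$, the width of the band and the length of the interval are $O_\P(r_n(s,\bar k)\log n)$, uniformly over those of these laws that lie in $\cP_s$ and have Gaussian $G$.
\item The rate in (ii) is optimal up to the factor $\log n$: Theorem~\ref{thm:limits}(i) holds for $\LB$, and hence for the largest width of a band, with $r_n(s,\bar k)$ in place of $R_n(\theta,s)$.
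\end{enumerate}
\end{thm}

\section{Extensions and Future Research}\label{sec:ext}

\subsection{Separate Fields for the Two Potential Outcomes}

Suppose $Y_i(t)$ contains its own field $G_t$, as in \cite{Rischard}, with the pair $(G_0,G_1)$ independent of the locations. The natural target is then the realized effect $\int_\B(\tau+G_1-G_0)w$. On an arc of order $2$, the error that $G_t$ contributes to $I_n(\phi_{w,h})$ has variance $\int|\widehat K(\pm h\xi_2)-1|^2|\widetilde w(\xi)|^2\dif F_t$, in the notation of Lemma~\ref{lem:weights}. Since $|\widehat K(z)-1|\lesssim|z|^{s+1/2}$, the proof of that lemma bounds this by $Ch^{2s+1}$. The upper bound of Theorem~\ref{thm:wbate} for curved borders therefore holds for the realized effect too, however the two fields are related.

\subsection{Isotropy}

Isotropy of the field can replace curvature of the border. On a straight arc, $|\widetilde w(\xi)|\lesssim(1+|\xi_1+\gamma'\xi_2|)^{-1}$, and the mean of its square over the circle $|\xi|=\lambda$ is $O(1/\lambda)$. If $F$ is rotation invariant, the variance in \eqref{eq:field} for $\phi_{w,h}$ is again $O(h^{2s+1})$. The slow WBATE rates on straight borders are thus due to directional dependence. Such dependence is natural when a border follows a street grid, or when shocks are tied to one of two test scores.

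\subsection{Limitations}

The constant $A$ depends on $\beta$ and $L$, and our proof gives a conservative value for it. Calibrating it sharply is necessary before the intervals can be recommended for applied work. We have not determined the exact logarithmic factor for bands, and we make no claim about their width when $s=0$ and the border contains a segment. Explicit rates for fractal borders, to which Theorem~\ref{thm:dual} applies, and for scores of higher dimension are left for future research.

\appendix

\section{Preliminary Lemmas}

\begin{lem}[Masking]\label{lem:mask}
Let $\mu$ be masked by $g$. There is a covariance $C$ satisfying Assumption~\ref{as:dgp}(iii) such that the kernel $C(\bx-\by)-g(\bx)g(\by)$ is positive semidefinite. Let $\P_\lambda$ be the law of the data with regression functions $\lambda\mu$, a Gaussian field with covariance $C$, and independent $\mathsf N(0,L^2)$ errors. Then $\mathrm{KL}(\P_\lambda,\P_0)\le\lambda^2$.
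\end{lem}

\begin{proof}
Take $\mathrm dF=\|g\|_{(s)}(1+|\xi|)^{-s}\dif|\nu|$. It is symmetric because $g$ is real, and $\int(1+|\xi|)^{2s}\dif F=\|g\|_{(s)}^2\le L^2$. By Cauchy--Schwarz, for any points $\bx_i$ and real numbers $c_i$,
\[
\Big(\sum_ic_ig(\bx_i)\Big)^2\le\int\Big|\sum_ic_ie^{i\xi^\top\bx_i}\Big|^2\dif F=\mathbf c^\top\mathbf C\mathbf c,\qquad \mathbf C=(C(\bx_i-\bx_j))_{i,j}.
\]
Let $\mathbf m$ and $\mathbf z$ be the vectors of values of $m_\mu$ and $m_\mu-g$ at the sample locations. Then
\[
(\mathbf c^\top\mathbf m)^2\le\big(\sqrt{\mathbf c^\top\mathbf C\mathbf c}+|\mathbf c||\mathbf z|\big)^2\le\mathbf c^\top(\mathbf C+L^2\mathbf I)\mathbf c\;\big(1+|\mathbf z|^2/L^2\big)
\]
for all $\mathbf c$. Hence $\mathbf m^\top(\mathbf C+L^2\mathbf I)^{-1}\mathbf m\le1+|\mathbf z|^2/L^2$. The right side has mean at most $2$, and the divergence is $\lambda^2/2$ times the mean of the left side.
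\end{proof}

With $\lambda=1$, every test between the two laws has an error probability of at least $e^{-1}/4$ under one of them \cite[Theorem 2.2]{Tsybakov}. It follows that $R_n(\theta,s)\ge|\theta(\mu)|/(4\sqrt e)\ge|\theta(\mu)|/7$. We may multiply $\mu$ and $g$ by a small constant. A lower bound of order $|\theta(\mu)|$ therefore follows whenever $\mu$ has bounded derivatives up to order $\beta$ and
\begin{equation}\label{eq:recipe}
\|g\|_{(s)}\lesssim1,\qquad\|m_\mu-g\|_2^2\lesssim1/n .
\end{equation}

\begin{lem}[Sampling Error]\label{lem:sampling}
There is an event $\cE$, depending only on the locations, with $\P[\cE^c]\lesssim n e^{-(\log n)^2/8L}$ and the following property. For every admissible $\phi$ and $|t|\le r$,
\[
\E\Big[\one_\cE\Big(I_n(\phi^t)-\int\phi^t(m_\mu+G)\Big)^2\,\Big|\,G\Big]\lesssim\frac1n\int(\phi^t)^2(1+G^2).
\]
If $\phi$ has accuracy $\delta$, then $\E[(I_n(\phi)-\theta)^2]^{1/2}\lesssim\delta+d_s(\phi)+n^{-1/2}$ uniformly over $\cP_s$.
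\end{lem}

\begin{proof}
For large $n$, every grid square $Q$ that meets $\X_0$ lies in $\X$ and has probability $P_Q\ge\eta^2/L$. Let $\cE$ be the event that each such square contains at least $nP_Q/2$ observations. Chernoff's inequality gives the bound on $\P[\cE^c]$.

Condition on $G$ and on the square containing each $\bX_i$. The locations are then independent, with densities $f\one_Q/P_Q$. On $\cE$, the conditional mean of $I_n(\phi^t)$ is $\sum_Q\int_Q\phi^t(m_\mu+G)\,\eta^2f/P_Q$. Since $\eta^2f/P_Q=1+O(\eta)$ on $Q$, this differs from $\int\phi^t(m_\mu+G)$ by at most
\begin{equation}\label{eq:quad}
C\eta\int|\phi^t|(1+|G|).
\end{equation}
By Cauchy--Schwarz and $\eta^2t_n=1/n$, the square of \eqref{eq:quad} is at most $Cn^{-1}\int(\phi^t)^2(1+G^2)$. On $\cE$ the conditional variance is at most
\[
\sum_Q\frac{2\eta^4}{nP_Q^2}\int_Q(\phi^t)^2\big\{(m_\mu+G)^2+L^2\big\}f ,
\]
which obeys the same bound. This proves the first claim.

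The second claim follows on $\cE$ from (A1), (A2) and \eqref{eq:field}. On $\cE^c$ we use $|I_n(\phi)|\le n^3\sum_i|Y_i|$, which contributes $O(n^8\P[\cE^c])=o(1/n)$ to the mean squared error.
\end{proof}

For a function $p$ supported in an interval $I\subset[0,2r]$, let $\|p\|_{BV}$ be its supremum norm plus its total variation, and let
\[
\widetilde p(\xi)=\int p(u)e^{-i(\xi_1u+\xi_2\gamma(u))}\dif u .
\]

\begin{lem}[Weights]\label{lem:weights}
Let $\phi=\phi_{p,h}$ with $2h<t_n<r$.
\begin{enumerate}
\item $\int\phi\,m_\mu=\int\tau(u,\gamma(u))p(u)\dif u+O(h^\beta\|p\|_1)$, and $\int\phi^tm_\mu=O(h^\beta\|p\|_1)$ for $t_n\le|t|\le r$.
\item $\widehat\phi(\xi)=\widehat{\psi_1}(h\xi_2)\,\widetilde p(\xi)$, where $|\widehat{\psi_1}(z)|\lesssim\min\{|z|^{\beta+1},|z|^{-1}\}$.
\item $d_s(\phi)\lesssim h^s\|p\|_1$. If $|\gamma''|\ge\kappa$ on $I$, then also $d_s(\phi)\lesssim h^{s+1/2}\kappa^{-1/2}\|p\|_{BV}$.
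\item If $|\xi_1+\xi_2\gamma'|\ge\lambda|\xi_2|$ on $I$, then $(1+|\xi|)^{-s}|\widehat\phi(\xi)|\lesssim h^{s+1}\lambda^{-1}\|p\|_{BV}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is Taylor's theorem in $v$. The support of $\phi^t$ lies on one side of the border, and the moments of $\psi_1$ of orders $0,\dots,\beta$ vanish. These vanishing moments and the smoothness of $\psi_1$ give the bound in (ii). The factorization in (ii) is the change of variables to $(u,v)$.

Van der Corput's lemma \cite[Chapter VIII, Proposition 2 and its corollary]{Stein} bounds $|\int pe^{i\varphi}|$ in two situations. The bound is $C\|p\|_{BV}\Lambda^{-1/2}$ if $|\varphi''|\ge\Lambda$ on $I$. It is $C\|p\|_{BV}\Lambda^{-1}$ if $\varphi'$ is monotone and $|\varphi'|\ge\Lambda$ on $I$. By Assumption~\ref{as:bd}(ii), $\gamma'$ is monotone. Thus $|\widetilde p(\xi)|$ is bounded by $\|p\|_1$, by $C\|p\|_{BV}(\kappa|\xi_2|)^{-1/2}$, and by $C\|p\|_{BV}(\lambda|\xi_2|)^{-1}$ in the three respective cases of (iii) and (iv). Combine these with $|\widehat{\psi_1}(z)|\lesssim|z|^c$ for $c=s,\ s+\frac12,\ s+1$.
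\end{proof}

Let $\chi_0\ge0$ be smooth and supported in $(-1,1)$, with $\chi_0(0)=1$. Put $\chi_1(y)=\chi_0(2y-3)$, which is supported in $(1,2)$, and $\chi_+=\chi_0\one_{[0,\infty)}$. For $\ell\le r/2$, define the bump
\[
\zeta_\ell(\bx)=\chi(u/\ell)\,\chi_0(v/\ell).
\]
Here $\chi=\chi_1$ is allowed on any arc, and $\chi=\chi_0$ is allowed at a regular point. The derivatives of $\zeta_\ell$ up to order $\beta$ are $O(\ell^{-\beta})$. We read $\ell^\infty$ as $0$.

\begin{lem}[Bumps]\label{lem:bump}
For $0<h\le\ell$ we can write $\zeta_\ell\one_{\A_1}=g+\varrho$, where $\varrho$ vanishes almost everywhere on $\{\chi(x_1/\ell)=0\}$ and
\[
\|g\|_{(s)}\lesssim h^{-s}\big\{1+(\ell^k/h)^{1/2}\big\}+\one(s=0)\log(\ell/h),\qquad\|\varrho\|_2^2\lesssim\ell h .
\]
\end{lem}

\begin{proof}
We have $\zeta_\ell\one_{\A_1}=\chi(u/\ell)\chi_+(v/\ell)$. The modulus of its Fourier transform is
\[
\ell|\widehat{\chi_+}(\ell\xi_2)|\cdot\ell|\widehat T(z)|,\qquad z=\ell(\xi_1+\gamma'(0)\xi_2),\qquad T(y)=\chi(y)e^{-i\xi_2\{\gamma(\ell y)-\gamma'(0)\ell y\}}.
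\]
The first factor is at most $C(\ell^{-1}+|\xi_2|)^{-1}$. Every derivative of $y\mapsto\gamma(\ell y)-\gamma'(0)\ell y$ is $O(\ell^k)$ on the support of $\chi$. Hence $\|T^{(j)}\|_2\lesssim\Lambda^j$, where $\Lambda=1+\ell^k|\xi_2|$. By Cauchy--Schwarz and Plancherel,
\[
\int\Big(1+\frac{|z|}\Lambda\Big)^s|\widehat T(z)|\dif z\lesssim\Lambda^{1/2}\Big(\int\Big(1+\frac{|z|}\Lambda\Big)^{2\beta+2}|\widehat T(z)|^2\dif z\Big)^{1/2}\lesssim\Lambda^{1/2}.
\]
Let $g$ retain the frequencies with $|\xi_2|\le1/h$. Since $1+|\xi|\lesssim(\ell^{-1}+|\xi_2|)(1+|z|/\Lambda)$, integrating first over $\xi_1$ gives
\[
\|g\|_{(s)}\lesssim\int_0^{1/h}(\ell^{-1}+\lambda)^{s-1}(1+\ell^k\lambda)^{1/2}\dif\lambda ,
\]
which yields the first bound. The truncation acts separately on each vertical line, which gives the claim about the support of $\varrho$. Plancherel's identity on each such line gives $\|\varrho\|_2^2\lesssim\ell\int_{1/h}^\infty\lambda^{-2}\dif\lambda=\ell h$.
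\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:dual}}

The lower bound was derived after Lemma~\ref{lem:mask}. For the upper bound, work in $L^2(f)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Define
\[
\Omega(y)=\sup\big\{\theta(\mu):\ \mu\in\M,\ \|g\|_{(s)}\le L,\ \|m_\mu-g-y\|\le L/\sqrt n\big\}.
\]
This function is concave, bounded above, and nonnegative near $0$, and $\Omega(0)=\omega_n$. It is therefore continuous at $0$ and has a supergradient $\phi$ there, so that $\Omega(y)\le\omega_n+\langle\phi,y\rangle$ for all $y$. Take $y=m_\mu-g-\varrho$ with $\|\varrho\|\le L/\sqrt n$. Then
\[
\theta(\mu)-\langle\phi,m_\mu\rangle+\langle\phi,g\rangle+\langle\phi,\varrho\rangle\le\omega_n .
\]
Maximize separately over $\mu$, over $\varrho$, and over the functions $g(\bx)=L(1+|\xi|)^{-s}\cos(\xi^\top\bx+c)$. Because $\M$ is symmetric, this gives
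\[
\sup_{\mu\in\M}|\theta(\mu)-\langle\phi,m_\mu\rangle|+L\,d_s(\phi f)+L\|\phi\|/\sqrt n\le\omega_n .
\]
Consider the estimator $n^{-1}\sum_i\phi(\bX_i)Y_i$. Its mean given $G$ is $\langle\phi,m_\mu+G\rangle$, and its expected conditional variance is at most $3L^2\|\phi\|^2/n$. By \eqref{eq:field}, its mean squared error is at most the squared bias plus $L^2d_s(\phi f)^2+3L^2\|\phi\|^2/n$. This is at most $3\omega_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:perimeter}}

Finite perimeter implies $\|\one_{\A_1}(\cdot+\by)-\one_{\A_1}\|_2^2\lesssim|\by|$. Apply Plancherel's identity and average over $|\by|\le1/\lambda$ to obtain $\int_{|\xi|\ge\lambda}|\widehat{\one_{\A_1}}|^2\lesssim1/\lambda$. By Cauchy--Schwarz, the annulus $\lambda\le|\xi|\le2\lambda$ with $\lambda\ge1$ contributes $O(\lambda^{s+1/2})$ to $\int(1+|\xi|)^s|\widehat{\one_{\A_1}}|$. The unit disc contributes $O(1)$.

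Take $h=n^{-1/(2s+2)}$ and $\mu=(0,h^{s+1/2})$, and let $g$ retain the frequencies $|\xi|\le1/h$ of $m_\mu$. Then $\|g\|_{(s)}\lesssim1$ and $\|m_\mu-g\|_2^2\lesssim h^{2s+2}=1/n$, which is \eqref{eq:recipe}. \qed

\subsection{Proof of Theorem~\ref{thm:batec}}

In case (i), put $\delta=r_n(s,k)$, $\ell=\delta^{1/\beta}$ and $h=\ell^a\le\ell$. The definition of $a$ gives
\begin{equation}\label{eq:balance}
n\ell h\delta^2=1,\qquad h^s\min\{1,(h/\ell^k)^{1/2}\}=\delta .
\end{equation}

\medskip\noindent\textit{Upper bounds.} By Lemma~\ref{lem:sampling}, it suffices to find weights whose accuracy and $d_s$ are of the stated order. All the weights below are admissible for large $n$.

In case (i), take $\phi=K_\ell(u)\psi_h(v)$. Taylor's theorem in $u$ and Lemma~\ref{lem:weights}(i) bound both quantities in (A1) by $C\ell^\beta=C\delta$. In (A2) take $\bar p=C\ell^{-2}h^{-1}\one_{[0,2\ell]}$, whose integral is $O(n\delta^2)$. We have $\|K_\ell\|_1\lesssim1$ and $\|K_\ell\|_{BV}\lesssim1/\ell$, and $|\gamma''|\gtrsim\ell^{k-2}$ on $[\ell,2\ell]$ if $k<\infty$. So Lemma~\ref{lem:weights}(iii) and \eqref{eq:balance} give $d_s(\phi)\lesssim\delta$.

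For (ii) and (iii), let $\Psi$ be the average of $\psi_h$ over the dyadic $h\in[n^{-1/5},n^{-1/10}]$. There are of order $\log n$ such $h$, and $\sum_h|\widehat{\psi_1}(hz)|\lesssim1$ by Lemma~\ref{lem:weights}(ii). Hence
\begin{equation}\label{eq:multi}
\sup_z|\widehat\Psi(z)|\lesssim1/\log n .
\end{equation}
In case (ii), take $\phi=K_\ell(u)\Psi(v)$ with $\ell=n^{-1/10}$. Since $\phi^2\lesssim n^{4/5}$, it has accuracy $O(n^{-1/10})$. By \eqref{eq:multi}, $d_0(\phi)\lesssim1/\log n$.

In case (iii), one of the two regions is a convex sector near $\bb$. Choose area-preserving linear coordinates $(y_1,y_2)$ in which this sector is the positive quadrant. Take $\phi=\pm\Psi(y_1)\Psi(y_2)$, with the plus sign if the sector is treated. Then $\int_{\A_1}\phi=1$, $\int_{\A_0}\phi=-1$ and $\|\phi\|_1\lesssim1$. Moreover, $\phi$ is supported within $O(n^{-1/10})$ of $\bb$, and $\phi^t$ is supported on one side of the border for $t_n\le|t|\le r$. Since the $\mu_t$ are Lipschitz and $\phi^2\lesssim n^{4/5}$, the accuracy is $O(n^{-1/10})$. By \eqref{eq:multi}, $d_0(\phi)\lesssim(\log n)^{-2}$.

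\medskip\noindent\textit{Lower bounds at a regular point.} Use $\chi=\chi_0$. In case (i), take $\mu=(0,\delta\zeta_\ell)$. Lemma~\ref{lem:bump}, \eqref{eq:balance} and $\delta\log n\to0$ give \eqref{eq:recipe}. In case (ii), take $\mu=(0,\zeta_{r/2}/\log n)$ and apply Lemma~\ref{lem:bump} with $h=1/n$.

\medskip\noindent\textit{Lower bounds at a corner.} Let the regression function of the group occupying the sector be $\delta\chi_0(y_1/\ell)\chi_0(y_2/\ell)$, and let the other one be zero. Then $|\tau(\bb)|=\delta$ and $m_\mu=\delta\chi_+(y_1/\ell)\chi_+(y_2/\ell)$. A fixed linear change of variables alters the norms in \eqref{eq:recipe} by bounded factors, so we work in the $y$ coordinates.

Split the frequency plane into blocks on which $1+\ell|\xi_1|$ and $1+\ell|\xi_2|$ lie in dyadic intervals. Let $2^i\le2^j$ be the left endpoints of these two intervals. On such a block $|\widehat{m_\mu}|\lesssim\delta\ell^22^{-i-j}$. The block therefore contributes $O(\delta(2^j/\ell)^s)$ to $\|\cdot\|_{(s)}$, and $O(\delta^2\ell^22^{-i-j})$ to $\|\cdot\|_2^2$.

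If $s=0$, fix a small $\ell$, take $\delta=(\log n)^{-2}$, and let $g$ retain the $O((\log n)^2)$ blocks with $2^j\le n$. Then \eqref{eq:recipe} holds. If $s>0$, take $\delta,\ell,h$ as in \eqref{eq:balance} with $k=\infty$, and let $g$ retain the blocks with $2^j\le2^{-i/2}\ell/h$. Then
\[
\|g\|_{(s)}\lesssim\delta h^{-s}\sum_i2^{-is/2}\lesssim1,\qquad\|m_\mu-g\|_2^2\lesssim\delta^2\ell h\sum_i2^{-i/2}\lesssim1/n .
\]
This is again \eqref{eq:recipe}. \qed

\subsection{Proof of Theorem~\ref{thm:wbate}}

It suffices to treat one arc. Upper bounds add over the arcs, and the alternatives in the lower bounds are nonnegative bumps placed on a single arc. Put $h_*=n^{-1/(2\beta+1)}$, and use $\chi=\chi_1$ throughout. The lower bound $h_*^\beta=n^{-\beta/(2\beta+1)}$ follows from \eqref{eq:recipe} with $\mu=(0,h_*^\beta\chi_1(2u/r)\chi_0(v/h_*))$ and $g=0$.

\medskip\noindent\textit{Straight arcs.} Let $p=w\one_{[0,r]}$. If $s>0$, take $h=n^{-1/(2s+1)}$. By Lemma~\ref{lem:weights}, $\phi_{p,h}$ has accuracy and $d_s$ of order $h^s$. By Lemma~\ref{lem:bump}, $\mu=(0,h^s\zeta_{r/2})$ satisfies \eqref{eq:recipe}. If $s=0$, use the weight $p(u)\Psi(v)$ together with \eqref{eq:multi}, and the alternative $\mu=(0,\zeta_{r/2}/\log n)$ with $h=1/n$.

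\medskip\noindent\textit{Arcs of finite order: scales.} Let $q=q_n(s,k)$ and $\ell_j=r2^{-j}$. Let $J$ be the largest $j$ with $\ell_j^{\bar\beta+1}\ge q$, so that $\ell_J^{\bar\beta+1}\asymp q$ and $J\asymp\log n$. Define $h_j$ by
\begin{equation}\label{eq:hj}
h_j^{s+1/2}\ell_j^{1-k/2}=q,\qquad1\le j\le J .
\end{equation}
Then $(h_j/\ell_j^k)^{s+1/2}=q/\ell_j^{1+sk}$. This is at most one because $\bar\beta\ge sk$, and it increases geometrically in $j$. Hence
\begin{equation}\label{eq:geo}
h_j\le\ell_j^k,\qquad\sum_j(h_j/\ell_j^k)^{1/2}\lesssim1 .
\end{equation}
We also have
\begin{equation}\label{eq:noise}
\sum_j\frac{\ell_j}{h_j}=q^{-\frac2{2s+1}}\sum_j\ell_j^{\frac{2s+3-k}{2s+1}}\asymp nq^2 .
\end{equation}
Indeed, the second sum is of the order of $1$, of $\log n$, or of its last term, according as $k$ is less than, equal to, or greater than $2s+3$. In each case the last relation in \eqref{eq:noise} reduces to the definition of $q_n(s,k)$.

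\medskip\noindent\textit{Upper bound.} Let $p_j=w\one_{(\ell_j,2\ell_j]}$ and $h_j'=\min\{h_j,h_*\}$. The remaining piece $[0,\ell_J]$ is handled by a function $p_0$, defined in one of two ways.

If $\bar\beta>\beta$, let $p_0=w\one_{[0,\ell_J]}$. If $\bar\beta=\beta$, let $p_0$ be the polynomial of degree less than $\beta$ on $[\ell_J,2\ell_J]$, and zero elsewhere, that has the same moments of order less than $\beta$ as $w\one_{[0,\ell_J]}$. By scaling, $\|p_0\|_{BV}\lesssim1$. By Taylor's theorem, this substitution changes the target by $O(\ell_J^{\beta+1})=O(q)$. Set
\[
\phi=\phi_{p_0,h_J'}+\sum_{j=1}^J\phi_{p_j,h_j'} .
\]
By Lemma~\ref{lem:weights}(i), the quantities in (A1) are $O(q+h_*^\beta)$. In (A2) take $\bar p=C\sum_j\one_{[0,2\ell_j]}/h_j'$. By \eqref{eq:noise}, its integral is $O(nq^2+1/h_*)$. So $\phi$ has accuracy $O(q+h_*^\beta)$, and it remains to show that $d_s(\phi)\lesssim q$.

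Lemma~\ref{lem:weights}(iii) and \eqref{eq:hj} give $d_s\lesssim q$ for each summand supported in some $[\ell_j,2\ell_j]$. If $\bar\beta=sk>\beta$, the first summand has $d_s\lesssim h_J^s\ell_J\le\ell_J^{sk+1}\lesssim q$ as well.

To add the summands, fix $\xi$ and let $u_*$ minimize $|\xi_1+\xi_2\gamma'(u)|$ over $[0,r]$. Since $\gamma'$ is monotone,
\[
|\xi_1+\xi_2\gamma'(u)|\ge|\xi_2|\,|\gamma'(u)-\gamma'(u_*)|,\qquad 0\le u\le r .
\]
For all but at most three $j$, the point $u_*$ is at distance at least $\ell_j/2$ from $[\ell_j,2\ell_j]$. For those $j$, the right side is at least $c|\xi_2|\ell_j^{k-1}$ on that interval. Lemma~\ref{lem:weights}(iv) then bounds the contribution of the $j$th summand to $(1+|\xi|)^{-s}|\widehat\phi(\xi)|$ by
\[
Ch_j^{s+1}\ell_j^{1-k}=Cq\,(h_j/\ell_j^k)^{1/2}.
\]
By \eqref{eq:geo} these contributions sum to $O(q)$. The at most four other summands contribute $O(q)$ each. Lemma~\ref{lem:sampling} completes the upper bound.

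\medskip\noindent\textit{Lower bound.} Let $c_j\propto\ell_j/h_j$ with $\sum_jc_j=1$, and take
\[
\mu_0=0,\qquad\mu_1=\sum_{j=1}^Jc_j\frac q{\ell_j}\,\zeta_{\ell_j}.
\]
The bumps have disjoint supports and $q/\ell_j\le\ell_j^\beta$, so $\mu_1$ has bounded derivatives up to order $\beta$. Also $\WB\gtrsim q$. Apply Lemma~\ref{lem:bump} to the $j$th bump with $h=h_j$, and add the results. By \eqref{eq:hj} and \eqref{eq:geo},
\[
\|g\|_{(s)}\lesssim\sum_jc_j\frac q{\ell_j}\big(h_j^{-s-1/2}\ell_j^{k/2}+\log n\big)\lesssim1+\ell_J^{\bar\beta}\log n\lesssim1 .
\]
The remainders are supported on disjoint vertical strips. Therefore, by \eqref{eq:noise},
\[
\|m_\mu-g\|_2^2\lesssim q^2\sum_jc_j^2\frac{h_j}{\ell_j}=\frac{q^2}{\sum_j\ell_j/h_j}\asymp\frac1n .
\]
This is \eqref{eq:recipe}. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

By a union bound it suffices to treat one arc. In Parts 1--3 the constants do not depend on $s$.

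\medskip\noindent\textit{Part 1: Recentering the field.} Let $H(\bx)=G(x_1,x_2-U)$. By strict stationarity, the law of $H$ given $U$ is the law of $G$. Hence $H$ is strictly stationary and \emph{independent of $U$}. Define
\[
z_\delta(y)=\Big|\int\phi_\delta^yH\Big|,\qquad S_\delta^2=\frac1r\int_0^rz_\delta(y)^2\dif y,\qquad V_\delta=\delta+S_\delta,\qquad\pi_\delta\propto\delta^{1/2}/V_\delta ,
\]
with $\sum_\delta\pi_\delta=1$. These are functions of $H$ alone. We have $|\int\phi_\delta^tG|=z_\delta(t+U)$, and independence gives
\begin{equation}\label{eq:uniform}
\E[z_\delta(U)^2\mid H]=S_\delta^2 .
\end{equation}
The placebos omit the part $O_\delta^2=r^{-1}\int_0^rz_\delta(y)^2\one(|y-U|<t_n)\dif y$ of $S_\delta^2$. It satisfies $\E[O_\delta^2\mid H]\le2t_nS_\delta^2/r$. There are $O(\log n)$ candidates, so by Markov's inequality the event $\cE'=\{O_\delta\le S_\delta/2\text{ for all }\delta\}$ has probability $1-O(1/\log n)$.

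\medskip\noindent\textit{Part 2: Bias and sampling noise.} Let
\[
\Delta_\delta(t)=\Big|I_n(\phi_\delta^t)-\int\phi_\delta^tG-\theta\one(t=0)\Big|,\qquad D_\delta^2=\frac1r\int_{-U}^{r-U}\Delta_\delta(t)^2\one(|t|\ge t_n)\dif t .
\]
For $t=0$ and for $t_n\le|t|\le r$, Lemma~\ref{lem:sampling}, (A1) and (A2) give
\begin{equation}\label{eq:Delta}
\E[\one_\cE\Delta_\delta(t)^2\mid H,U]\lesssim\delta^2+\frac1n\int(\phi_\delta^{t+U})^2H^2 .
\end{equation}
Choose $R$ with $\X_0\subset[-R,R]^2$, and set
\[
\Xi=1+\sup_{\ell>0}\frac1{2\ell}\int_{-\ell}^\ell\int_{-R}^RH(x_1,x_2)^2\dif x_2\dif x_1 .
\]
The maximal ergodic inequality \cite{Wiener} states that $\P[\sup_\ell\ell^{-1}\int_0^\ell Z>\lambda]\le\E[Z(0)]/\lambda$ for a nonnegative strictly stationary process $Z$. Applied to the inner integral, it gives $\P[\Xi>\lambda]\lesssim1/\lambda$.

By (A2), $\int_0^r\phi_\delta^y(\bx)^2\dif y\le\bar p(|x_1|)$. A nonincreasing $\bar p$ is a mixture of indicators of intervals $[0,\ell]$. Hence $n^{-1}\int_0^r\int(\phi_\delta^y)^2H^2\dif\bx\dif y\lesssim\delta^2\Xi$. Averaging \eqref{eq:Delta} over $t$, or over $U$ when $t=0$, we obtain
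\begin{equation}\label{eq:key}
\E\big[\one_\cE\{D_\delta^2+\Delta_\delta(0)^2\}\mid H\big]\lesssim\delta^2\,\Xi\quad\text{for all }\delta,\qquad\P[\Xi>\lambda]\lesssim1/\lambda .
\end{equation}

\medskip\noindent\textit{Part 3: Coverage.} Put $\rho_\delta=1+D_\delta/\delta$ and $e_\delta=|I_n(\phi_\delta)-\theta|/V_\delta$, and let $W=\sum_\delta\pi_\delta(\rho_\delta^2+e_\delta^2)$. Since $|I_n(\phi_\delta)-\theta|\le z_\delta(U)+\Delta_\delta(0)$ and $\pi$ is a function of $H$, \eqref{eq:uniform} and \eqref{eq:key} give $\E[\one_\cE W\mid H]\lesssim\Xi$. Splitting according to whether $\Xi>\lambda^{1/2}$,
\begin{equation}\label{eq:W}
\P[W>\lambda,\ \cE]\lesssim\lambda^{-1/2}.
\end{equation}
On $\cE'$, the triangle inequality in $L^2(\mathrm dt)$ gives $S_\delta/2-D_\delta\le\widehat S_\delta\le S_\delta+D_\delta$. Therefore
\[
\frac{V_\delta}{2\rho_\delta}\le\widehat V_\delta\le\rho_\delta V_\delta .
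\]
By Jensen's inequality,
\[
\widehat\pi_\delta\le\frac{2\rho_\delta\pi_\delta}{\sum_{\delta'}\pi_{\delta'}/\rho_{\delta'}}\le2\rho_\delta\pi_\delta\sum_{\delta'}\pi_{\delta'}\rho_{\delta'}\le2W^{1/2}\rho_\delta\pi_\delta .
\]
Candidate $\delta$ fails to cover only if $2\rho_\delta e_\delta>A$. So on $\cE'$, the probability that Step 2 selects such a candidate is at most
\[
2W^{1/2}\sum_\delta\pi_\delta\rho_\delta\Big(\frac{2\rho_\delta e_\delta}A\Big)^{1/2}\le3A^{-1/2}W^{3/2},
\]
where we used $\rho^{3/2}e^{1/2}\le\rho^2+e^2$. Taking $\lambda=A^{1/4}$ in \eqref{eq:W}, the probability of noncoverage is at most $CA^{-1/8}+o(1)$, uniformly over $\cP_0^{\mathrm{st}}$. This proves (i).

\medskip\noindent\textit{Part 4: Length.} Fix $s$. The upper bounds above provide, for large $n$, a dyadic $\delta_*\asymp R_n(\theta,s)$ and a weight in $\Phi_n$ that has accuracy $\delta_*$ and $d_s\le\delta_*$. Since $d_s$ is nonincreasing in $s$, the choice of $\phi_{\delta_*}$ ensures $d_s(\phi_{\delta_*})\le\delta_*$.

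Under $\cP_s^{\mathrm{st}}$, \eqref{eq:field} gives $\E[S_{\delta_*}^2]\lesssim\delta_*^2$. Taking expectations in \eqref{eq:Delta} gives $\E[\one_\cE D_{\delta_*}^2]\lesssim\delta_*^2$. Thus $\E[\one_\cE\widehat V_{\delta_*}]\lesssim\delta_*$. Because $\widehat V_\delta\ge\delta$ and the $\delta$ are dyadic,
\[
\sum_\delta\widehat\pi_\delta\one(\widehat V_\delta>\lambda\delta_*)\le\frac{\widehat V_{\delta_*}}{\delta_*^{1/2}}\sum_\delta\frac{\delta^{1/2}}{\max\{\delta,\lambda\delta_*\}}\lesssim\lambda^{-1/2}\,\frac{\widehat V_{\delta_*}}{\delta_*}.
\]
Hence $\P[\widehat V_{\hat\delta}>\lambda\delta_*]\le C\lambda^{-1/2}+\P[\cE^c]$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

The proofs of Theorems~\ref{thm:batec} and \ref{thm:wbate} give a masked $\mu$ with $|\theta(\mu)|\gtrsim R_n(\theta,s)$. Let $g$ and $C$ be as in Lemma~\ref{lem:mask}.

For (i), Pinsker's inequality shows that $\P_\alpha$ and $\P_0$ are within $\alpha$ in total variation. Under $\P_0$, the interval therefore contains both $0$ and $\alpha\theta(\mu)$ with probability at least $1-3\alpha$.

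For (ii), take $s=0$. Let $G$ equal $\alpha g$ or $-\alpha g$ with probability $1/4$ each. Otherwise let it be a centered Gaussian field with covariance $2C(\bx-\by)-\alpha^2g(\bx)g(\by)$. This field is centered and has covariance $C$. Together with the regression functions $\alpha\mu$ and $\mathsf N(0,L^2)$ errors, it defines a law in $\cP_0$.

That law is a mixture giving weight $1/4$ to the law $\mathbb Q$ under which $Y_i=\alpha(m_\mu-g)(\bX_i)+\varepsilon_i$. So the interval misses $\alpha\theta(\mu)$ with $\mathbb Q$-probability at most $4\alpha$. By Pinsker's inequality, $\mathbb Q$ is within $\alpha$ of the law with $Y_i=\varepsilon_i$. Under the latter law, the interval contains both $0$ and $\alpha\theta(\mu)$ with probability at least $1-6\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:band}}

Treat one arc, and let $\theta$ be the vector of values of $\tau$ on the grid. We follow the proof of Theorem~\ref{thm:ci}, with the maximum norm and with $\delta\log n$ in place of $\delta$ in $V_\delta$, $\pi_\delta$ and $\rho_\delta$. Parts 1 and 3 are unchanged, so for coverage we only need the analogue of \eqref{eq:key}.

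Let $M=\lceil\log n\rceil$, and write $\|\cdot\|_{L^M}$ for the $M$th-moment norm of a random variable. Fix $\delta$, one coordinate $\phi$ of $\phi_\delta$, and $t$ with $t=0$ or $t_n\le|t|\le r$. We have $h\le\ell$ and $h\le n^{-1/(2\beta+2)}$, so the smoothing bias is $O(\delta)$ by Lemma~\ref{lem:weights}(i). The term \eqref{eq:quad} has $L^M$ norm $O(\eta\sqrt M)=O(\delta)$.

Let $c_i=\eta^2\phi^t(\bX_i)/N_i$. What remains are two centered sums built from the terms $c_iZ_i$. In the first, $Z_i=(m_\mu+G)(\bX_i)$, and the terms are independent given $G$ and the squares containing the observations. In the second, $Z_i=\varepsilon_i$, and the terms are independent given $G$ and the locations. In both cases $Z_i$ has $L^M$ norm $O(\sqrt M)$ given the locations. Symmetrization, Khintchine's inequality and Minkowski's inequality therefore bound the $L^M$ norm of each sum on $\cE$ by
\[
C\sqrt M\,\Big\|\one_\cE\Big(\sum_ic_i^2Z_i^2\Big)^{1/2}\Big\|_{L^M}\lesssim M\,\Big\|\one_\cE\Big(\sum_ic_i^2\Big)^{1/2}\Big\|_{L^M}.
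\]
On $\cE$ we have $|c_i|\lesssim(n\ell h)^{-1}=\delta^2$. The number of nonzero $c_i$ is binomial with mean $O(\delta^{-2})$, so its $L^M$ norm is $O(\delta^{-2}+M)=O(\delta^{-2})$. The display is thus $O(\delta\log n)$.

Taking a maximum over $O(n\log n)$ variables multiplies an $L^M$ bound by a constant, and averaging over $t$ does not increase it. Hence
\[
\E\Big[\one_\cE\max_\delta\frac{D_\delta^2+\Delta_\delta(0)^2}{(\delta\log n)^2}\Big]\lesssim1 .
\]
This gives \eqref{eq:key}, with $\Xi$ equal to one plus the conditional expectation given $H$ of the variable in brackets. Part 3 then yields simultaneous coverage on the grid. Moving to the nearest grid point changes $\tau$ by $O(1/n)=o(\widehat V_{\hat\delta})$, which is absorbed by increasing $A$ by one. Whenever the band covers $\tau$, the suprema of its two edges enclose $\LB$. This proves (i).

For (ii), choose a dyadic $\delta_*\asymp r_n(s,k)$ among the candidates, where $k$ is the order of the arc. Each window lies in $[\ell,2r]$, where $|\gamma''|\gtrsim\ell^{k-2}$ if $k<\infty$. By Lemma~\ref{lem:weights}(iii) and \eqref{eq:balance}, each coordinate of $\int\phi_{\delta_*}^yH$ is centered Gaussian with variance $O(\delta_*^2)$. There are at most $n+1$ coordinates, so $\E[S_{\delta_*}^2]\lesssim\delta_*^2\log n$. Part 4 now gives $\widehat V_{\hat\delta}=O_\P(\delta_*\log n)$. Finally, $r_n(s,k)$ is nondecreasing in $k$, and the interval for $\LB$ is no longer than the largest width of the band.

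For (iii), work on an arc of order $\bar k$. Take $\mu=(0,\delta\zeta_\ell)$ with $\chi=\chi_1$ and with $\delta,\ell,h$ as in \eqref{eq:balance}. By Lemma~\ref{lem:bump} it satisfies \eqref{eq:recipe}, and its largest effect is at least $\delta=r_n(s,\bar k)$. Since $\LB$ is positively homogeneous in $\mu$, the proof of Theorem~\ref{thm:limits}(i) applies. \qed

\end{document}
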